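\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Gel}{G}
\DeclareMathOperator{\Step}{Step}
\newcommand{\Fro}{\mathrm F}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Sym}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
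\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks

\title[Linear Convergence for Robust Factor Model Problems]
{Linear Convergence at First-Order Cost\\ for Robust Factor Model Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The robust factor model problem asks for a low-rank plus diagonal covariance matrix in a ball around an $n\times n$ sample covariance. A recent saddle point algorithm approximates its optimal value to accuracy $\eta$ in $O(\eta^{-2})$ iterations, each with a call to a linear minimization oracle and a projection computed by an inner loop. For balls in the Frobenius norm, the Kullback--Leibler divergence and the Gelbrich distance, we compute a feasible decomposition and a dual certificate in $O(\sqrt n\log(\Gamma/\eta))$ iterations. The data and the radius enter only through the size parameter $\Gamma$, and no nondegeneracy is assumed. In the first two cases an iteration takes $O(n^3)$ operations and $O(n^2)$ memory, as one oracle call does. In the Gelbrich case the operation count has an extra factor, at most the square root of the ratio of the largest sample variance to the smallest sample eigenvalue. The main tool is a preconditioner for barrier Newton systems that is built in cubic time and has condition number at most eight. For a generic distance we remove the inner loop, and we show that the $\eta^{-2}$ oracle complexity of deterministic methods cannot be improved in high dimension.
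\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A factor model explains a random vector $\xi\in\mathbb R^n$ by a few latent variables. One writes $\xi=\Phi\alpha+w$, where $\Phi$ is a tall loading matrix, $\alpha$ has identity covariance, and the noise $w$ is independent of $\alpha$ and has independent components. The covariance of $\xi$ is then $L+D$, with $L=\Phi\Phi^\top$ of low rank and $D$ diagonal. Since data provide only an estimate $\Sh\succeq0$, one looks for such a decomposition in a ball
\[
\Ball\coloneqq\{\Sigma\succeq0:\ \dist(\Sigma,\Sh)\le\varepsilon\},\qquad\varepsilon>0,
\]
which we assume to be convex and compact. With the trace standing in for the rank, this gives the \emph{robust factor model} problem
\begin{equation}\label{eq:primal}
J^\star\coloneqq\min\{\Tr L:\ L\succeq0,\ \ D\succeq0\text{ diagonal},\ \ L+D\in\Ball\}.
\end{equation}

Ciccone, Ferrante and Zorzi~\cite{CFZ} studied \eqref{eq:primal} for the Kullback--Leibler (KL) divergence and solved its dual by an alternating direction method. Khodakaramzadeh, Shafiee, de Albuquerque Gleizer and Mohajerin Esfahani~\cite{KSGM} allow any distance that comes with a linear minimization oracle (LMO) $\mathcal O(\Lambda)\in\arg\min_{\Sigma\in\Ball}\ip\Lambda\Sigma$. They use the saddle point form
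\begin{equation}\label{eq:saddle}
J^\star=\sup_{\Lambda\in\Sym_1\cap\Sym_2}g(\Lambda),\qquad g(\Lambda)\coloneqq\min_{\Sigma\in\Ball}\ip\Lambda\Sigma,
\end{equation}
where $\Sym_1=\{\Lambda:\Diag(\Lambda)\preceq0\}$ and $\Sym_2=\{\Lambda:\Lambda\preceq I\}$. Their main result \cite[Proposition~2.3]{KSGM} is that $T$ steps of projected supergradient ascent with stepsize $\delta$ give
\begin{equation}\label{eq:old}
J^\star-g(\overline\Lambda_T)\le\frac{\|\Lambda_1-\Lambda^\star\|_\Fro^2}{2\delta T}+\frac\delta2\cL^2,\qquad\cL\coloneqq\max_{\Sigma\in\Ball}\|\Sigma\|_\Fro,
\end{equation}
where $\overline\Lambda_T$ is the average iterate and $\Lambda^\star$ is a maximizer. Accuracy $\eta$ thus takes $O(\eta^{-2})$ steps. Each step projects onto $\Sym_1\cap\Sym_2$ by Dykstra's algorithm, which is shown there to converge linearly under a relative interior condition. The LMO is worked out for the Frobenius norm, the KL divergence and the Gelbrich distance, at a cost of order $n^3$ plus a scalar search. The bound \eqref{eq:old} concerns the dual value only.

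Interior point methods need just $O(\sqrt n)$ iterations per digit of accuracy~\cite{NN}, but their iterations are expensive, which is why \cite{KSGM} avoids them. The usual conic formulations of \eqref{eq:primal} lead to Newton systems with $m=\Theta(n^2)$ unknowns, and a direct solve takes $O(n^6)$ operations and $O(n^4)$ memory. The general semidefinite solver of~\cite{HJSTZ} has total cost $\widetilde O(\sqrt n(m^2+n^4)+m^\omega+n^{2\omega})$, where $\omega<2.38$ is the matrix multiplication exponent. General solvers have recently been improved~\cite{SZ,Faster}; in particular, \cite{Faster} reaches $n^{13/4+o(1)}$ for dense programs with $m=\Theta(n)$ constraints.

The work closest to ours is that of Toh, T\"ut\"unc\"u and Todd~\cite{TTT} on quadratic semidefinite programs. They diagonalize two Kronecker products simultaneously and solve the remaining Schur complement equation by a preconditioned iteration. With $n$ diagonal constraints, forming that Schur complement entry by entry takes $O(n^4)$ operations. Guarantees for preconditioners in interior point methods have been obtained asymptotically under nondegeneracy~\cite{Toh}, and for low-rank solutions under further assumptions~\cite{CZ}. The preconditioner of this paper has a guarantee along the whole central path, on every instance.

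Our contributions are the following.
\begin{enumerate}[label=(\roman*),itemsep=1mm,leftmargin=8mm]
\item \textbf{Linear convergence at the cost of an oracle call.} For the three distances of~\cite{KSGM}, we replace the $O(T^{-1/2})$ bound \eqref{eq:old} by a primal--dual gap of $\Gamma e^{-cT/\sqrt n}$. Here $c>0$ is an absolute constant, $\Gamma$ is the size parameter \eqref{eq:Gamma}, and the returned pair $(L,D)$ is exactly feasible (Theorem~\ref{thm:main}). For the Frobenius norm and the KL divergence the total cost is $O(n^{3.5}\log(\Gamma/\eta))$. With fast matrix multiplication the exponent $3.5$ becomes $\omega+\frac12<2.88$, at the price of a second logarithm. We know of no earlier high-accuracy bound for \eqref{eq:primal} that is as low.
\item \textbf{Staircase preconditioner \& special cases.} We identify a class of linear systems in $\Theta(n^2)$ unknowns that can be preconditioned to condition number $8$ in $O(n^3)$ operations (Proposition~\ref{prop:stair}). It contains the Frobenius and KL Newton systems (Propositions~\ref{prop:fro} and~\ref{prop:kl}). The Gelbrich system is within a factor $O(\max_i\Sh_{ii}/\lambda_{\min}(\Sh))$ of the class, for every radius and accuracy. For singular $\Sh$, the dependence on the accuracy still drops from $\eta^{-2}$ to at most $\eta^{-1/4}\log(1/\eta)$ (Proposition~\ref{prop:gel}).
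\item \textbf{Generic distances.} The bound \eqref{eq:old} can be reached with one eigendecomposition per step and no inner loop. In high dimension no deterministic method that sees the ball only through its LMO beats it by more than a constant factor (Proposition~\ref{prop:generic}). Some restriction on the distance is therefore necessary in (i).
\end{enumerate}

Several ingredients are standard. The path-following scheme, its iteration count, and the compatibility of perspective functions with barriers come from~\cite{NN}; see also~\cite{CKV}. The simultaneous diagonalization is as in~\cite{TTT}. Approximating a reciprocal kernel by separable terms is an old device~\cite{Almlof}, and the lower bound is a resisting oracle argument in the manner of~\cite{NY}. The new parts of (i) and (ii) are the preconditioner with its uniform guarantee and the estimates along the Gelbrich central path. Proofs are collected in Appendix~\ref{app:proofs}, and the textbook facts they use are stated in Appendix~\ref{app:facts}.

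\medskip
\noindent\textbf{Notation.} We assume $n\ge2$. The space $\Sym^n$ of symmetric matrices has the inner product $\ip PQ=\Tr(PQ)$. The Frobenius and spectral norms of a matrix are $\|\cdot\|_\Fro$ and $\|\cdot\|$; on $\Sym^n\times\mathbb R$, $\|\cdot\|$ is the Euclidean norm. We write $\Diag(P)$ for the diagonal part of $P$, $\diag(p)$ for the diagonal matrix with entries $p_i$, $\circ$ for the entrywise product, and $\Pi$ for Euclidean projection. For $H\in\Sym^n$ and $P,Q\succeq0$ let
\[
[P,Q]_H\coloneqq\Tr(HPHQ).
\]
This quantity is nonnegative, and it is symmetric, bilinear and monotone in $(P,Q)$. A quadratic form $\cG[d]$ is identified with its self-adjoint operator. For positive definite forms, $\cond(\cH,\cG)$ is the ratio of the extreme eigenvalues of $\cG^{-1}\cH$. The letter $C$ denotes absolute constants that may change between occurrences, and $\cH\asymp\cG$ means $C^{-1}\cG\preceq\cH\preceq C\cG$. A \emph{matrix operation} is a product, an inversion or a symmetric eigendecomposition of $n\times n$ matrices, or $O(n^2)$ scalar operations. We work in exact arithmetic and, as usual, charge $O(n^3)$ for a matrix operation.

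\section{Saddle Point Algorithms and Their Convergence}\label{sec:alg}

If $(L,D)$ is feasible in \eqref{eq:primal} and $\Lambda\in\Sym_1\cap\Sym_2$, then $g(\Lambda)\le\ip\Lambda{L+D}\le\Tr L$. Consequently
\begin{equation}\label{eq:weak}
g(\Lambda)\le J^\star\le\Tr L,
\end{equation}
and $\Tr L-g(\Lambda)$ bounds both the primal and the dual error.

\subsection{Generic distances}
We first determine what the LMO alone can achieve. The projection $\Pi_{\Sym_1}$ sets the positive diagonal entries to zero, so it maps $\Sym_2$ into $\Sym_1\cap\Sym_2$. This allows us to use only $\Pi_{\Sym_1}$ and $\Pi_{\Sym_2}$, and the latter takes one eigendecomposition.

\begin{proposition}[Single loop \& lower bound]\label{prop:generic}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Let $\Lambda^\star$ be a maximizer in \eqref{eq:saddle}. Starting from $Y_1\in\Sym_2$, iterate
\[
\Lambda_k=\Pi_{\Sym_1}[Y_k],\qquad\Sigma_k=\mathcal O(\Lambda_k),\qquad Y_{k+1}=\Pi_{\Sym_2}[Y_k+\delta G_k],
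\]
where $G_k$ is $\Sigma_k$ with the entry $(i,i)$ set to zero whenever $(Y_k)_{ii}>0$. Then $\overline\Lambda_T=\frac1T\sum_{k\le T}\Lambda_k$ lies in $\Sym_1\cap\Sym_2$, and
\[
J^\star-g(\overline\Lambda_T)\le\frac{\|Y_1-\Lambda^\star\|_\Fro^2}{2\delta T}+\frac\delta2\cL^2 .
\]
\item Let $T<\binom{n-2}2$. Consider a deterministic method that knows $\Sh$ and $\varepsilon$, makes $T$ calls to the LMO, and returns some $\Lambda\in\Sym_1\cap\Sym_2$. There is a convex compact ball with $\cL=1$ and a maximizer of norm $\|\Lambda^\star\|_\Fro=\sqrt3$, together with an LMO for it, on which $J^\star-g(\Lambda)\ge1/\sqrt{2(T+1)}$.
\end{enumerate}
\end{proposition}

On the instances in (ii), part (i) with $Y_1=0$ and the best $\delta$ gives $\sqrt{3/T}$, so the two bounds match. In the rest of the paper $\dist$ is one of the three distances of~\cite{KSGM}.

\subsection{Penalized saddle point and barrier}
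The three distances are $\|\Sigma-\Sh\|_\Fro$ and
\begin{align*}
\KL(\Sigma\|\Sh)&=\tfrac12\big(\Tr(\Sh^{-1}\Sigma)-\log\det(\Sh^{-1}\Sigma)-n\big),\\
\Gel(\Sigma,\Sh)&=\big(\Tr\Sigma+\Tr\Sh-2\Tr(\Sh^{1/2}\Sigma\Sh^{1/2})^{1/2}\big)^{1/2},
\end{align*}
with $\Sh\succ0$ in the KL case. The problem is trivial if $\Sh=0$. Otherwise we rescale $\Sh$ and $\varepsilon$ so that $\Tr\Sh=1$; accuracy is thus measured relative to the total variance.

Write the ball constraint as $\rho(\Sigma)\le r$, with the convex function $\rho$ and the level $r$ of Table~\ref{tab:data}. The LMOs of \cite{KSGM} search for the multiplier $\gamma$ of this constraint at every call. We keep it as a variable, and set $x=(\Lambda,\gamma)$ and $Z=\Lambda/\gamma$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|ccc}
 & Frobenius & KL & Gelbrich\\\hline
$\rho(\Sigma)$ & $\frac12\|\Sigma-\Sh\|_\Fro^2$ & $2\KL(\Sigma\|\Sh)$ & $\Gel^2(\Sigma,\Sh)$\\
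$r$ & $\varepsilon^2/2$ & $2\varepsilon$ & $\varepsilon^2$\\
$A$ & $2\varepsilon I$ & $\Sh^{-1}$ & $I$\\
$M(x)$ & $\gamma A+\Diag(\Lambda)$ & $\gamma A+\Lambda$ & $\gamma A+\Lambda$\\
$\Sigma(x)$ & $\Sh-Z$ & $(A+Z)^{-1}$ & $(I+Z)^{-1}\Sh(I+Z)^{-1}$\\
$h(Z)$ & $\frac12\|Z\|_\Fro^2-\ip Z\Sh$ & $\log\det A-\log\det(A+Z)$ & $\ip{(I+Z)^{-1}-I}{\Sh}$
\end{tabular}
\medskip
\caption{Data of the three distances. For the closed forms $\Sigma(x)$, compare \cite{CFZ,KSGM,NSKM}.}\label{tab:data}
\end{table}

For $\gamma>0$ and $M(x)\succ0$, let $f(x)\coloneqq\gamma h(\Lambda/\gamma)+\gamma r$. Define the block diagonal matrix
\[
S(x)\coloneqq\operatorname{blkdiag}\big(I-\Lambda,\ -\Diag(\Lambda),\ M(x),\ \gamma I_n,\ 6/r-\gamma\big)
\]
of order $\nu\coloneqq4n+1$, the domain $\Omega\coloneqq\{x:S(x)\succ0\}$, and the barrier $b\coloneqq-\log\det S$. At a point $x\in\Omega$ we abbreviate
\[
X=I-\Lambda,\qquad E=(-\Diag(\Lambda))^{-1},\qquad M=M(x).
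\]
The starting point and an auxiliary affine objective are
\[
x_0\coloneqq\frac1r\Big(-\frac12\lambda_{\min}(A)I,\ 1\Big)\in\Omega,\qquad f_0(x)\coloneqq\ip{S(x_0)^{-1}}{S(x)}.
\]
For $\psi=sf_0$ or $\psi=tf$ with $s,t\ge0$, put
\[
F_\psi\coloneqq16(b+\psi),\qquad\dec_\psi(x)\coloneqq\ip{\nabla F_\psi(x)}{\nabla^2F_\psi(x)^{-1}\nabla F_\psi(x)}^{1/2}.
\]

\begin{lemma}[Penalized dual function]\label{lem:dual}
The function $f$ is convex on $\Omega$, where it satisfies
\begin{equation}\label{eq:f}
\nabla f(x)=\big(-\Sigma(x),\ r-\rho(\Sigma(x))\big),\qquad-f(x)\le\min\{g(\Lambda),\ 1-\gamma r\}.
\end{equation}
Every $F_\psi$ is self-concordant on $\Omega$.
\end{lemma}

\subsection{Path-following algorithm and staircase preconditioner}
Given an accuracy $\eta\in(0,1]$, define
\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq n+\varepsilon+\varepsilon^{-1}+\Tr A,\qquad\chi\coloneqq\frac{\max_i\Sh_{ii}}{\lambda_{\min}(\Sh)}\in[1,\infty],
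\end{equation}
and
\begin{equation}\label{eq:theta}
\theta\coloneqq\begin{cases}1&\text{(Frobenius and KL)},\\[1mm]
\min\Big\{\sqrt\chi,\ \big(n(1+\varepsilon^{-2})/\eta\big)^{1/4},\ n^2\Big\}&\text{(Gelbrich)}.\end{cases}
\end{equation}
Let $C_0$ be a sufficiently large absolute constant. One iteration of Algorithm~\ref{alg} is $\Step(x,\psi)\coloneqq x+\Delta$. Here $\Delta$ results from $\lceil C_0\theta\rceil$ preconditioned conjugate gradient steps, started at zero, on the system $\nabla^2F_\psi(x)\Delta=-\nabla F_\psi(x)$. The preconditioner is that of Proposition~\ref{prop:stair} below, applied to the form given in Section~\ref{sec:special}.

\begin{algorithm}[ht]
\caption{Path following for the robust factor model}\label{alg}
\begin{algorithmic}[1]
\State $x\gets x_0$, \ $s\gets1$, \ $t\gets\Gamma^{-C_0}$, \ $\beta\gets1/(80\sqrt\nu)$
\While{$s>t$}
\State $s\gets(1-\beta)s$, \ $x\gets\Step(x,sf_0)$
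\EndWhile
\State $x\gets\Step(x,tf)$\label{line:switch}
\While{$t<4\nu/\eta$}
\State $t\gets\min\{(1+\beta)t,\,4\nu/\eta\}$, \ $x\gets\Step(x,tf)$
\EndWhile
\State repeat $x\gets\Step(x,tf)$ a further $\lceil C_0\log_2(\Gamma/\eta)\rceil$ times\label{line:polish}
\State \Return $\Lambda$, \ $L=X^{-1}/t$, \ $D=E/t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence \& cost]\label{thm:main}
Let $\dist$ be the Frobenius norm, the KL divergence or the Gelbrich distance, and let $\Tr\Sh=1$, $\varepsilon>0$ and $\eta\in(0,1]$. Algorithm~\ref{alg} stops after $O(\sqrt n\log(\Gamma/\eta))$ iterations. It returns a pair $(L,D)$ that is feasible in \eqref{eq:primal} and a matrix $\Lambda\in\Sym_1\cap\Sym_2$ such that
\begin{equation}\label{eq:new}
g(\Lambda)\le J^\star\le\Tr L\le g(\Lambda)+\eta .
\end{equation}
Each iteration takes $O(\theta n^3)$ arithmetic operations and $O(n^2)$ memory. Alternatively, it can be carried out with $O(\theta+\log(\Gamma/\eta))$ matrix operations. All implied constants are absolute.
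\end{theorem}

\begin{remark}[Rate \& total cost]
Solving for $\eta$ shows that a budget of $T\ge C\sqrt n\log\Gamma$ iterations yields the gap $\Gamma e^{-cT/\sqrt n}$. The total cost is $O(\theta n^{3.5}\log(\Gamma/\eta))$. If a matrix operation is charged $n^{\omega+o(1)}$ instead (see \cite{BGKS} for approximate diagonalization at this cost), the total is at most $\theta n^{\omega+1/2+o(1)}\log^2(\Gamma/\eta)$. The theorem assumes nothing about uniqueness, rank or strict complementarity of the solutions, and it covers the case $J^\star=0$.
\end{remark}

The cost bound rests on the following structure. We write directions as $d=(H,u)\in\Sym^n\times\mathbb R$.

\begin{definition}[Staircase form]\label{def:stair}
A positive definite form $\cG$ on $\Sym^n\times\mathbb R$ is a \emph{staircase form} if $\cG=\cQ+\cD$, where the operators $\cQ,\cD\succeq0$ can be applied in $O(1)$ matrix operations and
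\begin{equation}\label{eq:stair}
\cQ[H,0]=\sum_{i,j}(p_ip_j+q_i+q_j)(U^\top HU)_{ij}^2,\qquad\cD[H,0]=\sum_iw_iH_{ii}^2 .
\end{equation}
Here the invertible matrix $U$, the weights $w_i>0$, and the sequences $0<p_1\le\dots\le p_n$ and $0<q_1\le\dots\le q_n$ are given. The \emph{spread} of $\cG$ is $\varsigma\coloneqq p_nq_n/(p_1q_1)$.
\end{definition}

The basic example is
\begin{equation}\label{eq:two}
\cQ[H,0]=[Y,Y]_H+[W,W]_H,\qquad Y,W\succ0 .
\end{equation}
Simultaneous diagonalization gives $W=UU^\top$ and $Y=U\diag(p)U^\top$ in $O(1)$ matrix operations. Then \eqref{eq:stair} holds with $q_i=\frac12$, and $\varsigma\le\|Y\|\|Y^{-1}\|\|W\|\|W^{-1}\|$.

\begin{proposition}[Staircase preconditioner]\label{prop:stair}
For every staircase form $\cG$ there is a form $\cP$ with $\cP\preceq\cG\preceq8\cP$ whose inverse can be applied in $O(1)$ matrix operations after a set-up phase. The set-up needs $O(n^2)$ memory. It can be done in $O(n^3)$ arithmetic operations, whatever the spread, or in $O(1+\log\varsigma)$ matrix operations.
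\end{proposition}

The two terms in \eqref{eq:stair} are diagonal in different bases, and they are coupled through an $n\times n$ Schur complement in which every entry is a sum of $n^2$ terms. We replace $p_ip_j+q_i+q_j$ by its largest summand. The reciprocal is then separable on each side of a staircase in the $(i,j)$ plane, and the sums reduce to running totals.

\section{Special Cases of the Newton System}\label{sec:special}

Let $\cH\coloneqq\nabla^2(b+tf)(x)$. Up to the factor $16$ this is the Newton matrix of Algorithm~\ref{alg}, with $t=0$ in the first loop because $f_0$ is affine. For $d=(H,u)$ put $K\coloneqq H-uZ$ and $\dot M\coloneqq M(d)$. Then
\begin{equation}\label{eq:H}
\cH[d]=t\,\nabla^2f(x)[d]+[X^{-1},X^{-1}]_H+[M^{-1},M^{-1}]_{\dot M}+\cD_0[d],
\end{equation}
where
\[
\cD_0[d]\coloneqq\sum_iE_{ii}^2H_{ii}^2+\Big(\frac n{\gamma^2}+\frac1{(6/r-\gamma)^2}\Big)u^2 .
\]
The three expressions for $\nabla^2f$ below are derived in the proof of Lemma~\ref{lem:dual}. In each case $\cH$ can be applied in $O(1)$ matrix operations.

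\subsection{Frobenius norm}
Here $\nabla^2f(x)[d]=\|K\|_\Fro^2/\gamma$. The matrix $\Sigma(x)$ may be indefinite, which does no harm because the algorithm returns $L,D\succ0$.

\begin{proposition}[Frobenius Newton system]\label{prop:fro}
For all $x\in\Omega$ and $t\ge0$, the form $\cH$ is a staircase form of the type \eqref{eq:two}. One can take $Y=X^{-1}$ and $W=\sqrt{t/\gamma}\,I$ if $t>0$, and $Y=W=X^{-1}/\sqrt2$ if $t=0$.
\end{proposition}

\subsection{Kullback--Leibler divergence}
Here $\nabla^2f(x)[d]=\gamma[M^{-1},M^{-1}]_K$, which merges with one of the barrier terms when $u=0$.

\begin{proposition}[KL Newton system]\label{prop:kl}
For all $x\in\Omega$ and $t\ge0$, the form $\cH$ is a staircase form of the type \eqref{eq:two}, with $Y=X^{-1}$ and $W=\sqrt{1+t\gamma}\,M^{-1}$. For $t=0$ this also holds in the Gelbrich case.
\end{proposition}

\subsection{Gelbrich distance}
Here $\nabla^2f(x)[d]=2[M^{-1},\Sigma(x)]_K$. The Hessian now involves three matrices, $X^{-1}$, $M^{-1}$ and $\Sigma(x)$, and in general no congruence diagonalizes them all. Near the central path it is still close to a staircase form.

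\begin{proposition}[Gelbrich Newton system]\label{prop:gel}
Let $0<t\le4\nu/\eta$ and $\dec_{tf}(x)\le\frac18$. With $O(1)$ matrix operations one can find a staircase form $\cG$ such that
\[
\cond(\cH,\cG)\le C\min\Big\{\chi,\ \sqrt{n(1+\varepsilon^{-2})/\eta}\Big\}.
\]
Its spread is bounded by a fixed polynomial in $t$, $\|S(x)\|$ and $\|S(x)^{-1}\|$.
\end{proposition}

The proof uses the factor structure of the iterates. By the next lemma, $t\Sigma(x)+M^{-1}$ is comparable to $X^{-1}+E$. The first summand commutes with $M$, and the second is controlled by the sample variances rather than by the largest eigenvalue of $\Sh$.

\begin{lemma}[Gelbrich central path]\label{lem:central}
Under the assumptions of Proposition~\ref{prop:gel}, let $\Theta\coloneqq t\Sigma(x)+M^{-1}$. Then
\begin{equation}\label{eq:central}
\tfrac12\Theta\preceq X^{-1}+E\preceq2\Theta,\qquad\|E\|\le8t\max_i\Sh_{ii}+4/\gamma .
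\end{equation}
If moreover $\chi<\infty$ and $\gamma\le1/(8\sqrt\chi)$, then $E\succeq\frac14\big(t\lambda_{\min}(\Sh)+1/\gamma\big)I$.
\end{lemma}

\section{Example}\label{sec:example}

The parameter $\chi$ stays bounded in the usual high-dimensional factor models. Let $\Sigma_{\rm True}=\Phi\Phi^\top+D_{\rm True}$ have $k$ factors, and suppose that $\frac12\Sigma_{\rm True}\preceq\Sh\preceq2\Sigma_{\rm True}$ before normalization. Since $\chi$ is invariant under scaling,
\[
\chi\le\frac{4\big(k\max_{i,j}\Phi_{ij}^2+\|D_{\rm True}\|\big)}{\lambda_{\min}(D_{\rm True})}.
\]
In the synthetic data of \cite[Section~4.1]{KSGM}, the loadings and noise variances lie in $[5,6]$ and $\Sh$ is formed from $15n$ Gaussian samples. As $(1\pm15^{-1/2})^2\in(\frac12,2)$, the two-sided bound on $\Sh$ holds with probability $1-Ce^{-n/C}$ \cite[Theorem~II.13]{DS}, and then $\chi\le34k$. The condition number of $\Sh$, in contrast, grows at least linearly in $n$. For fixed $k$, Theorem~\ref{thm:main} therefore solves these instances in $O(n^{3.5}\log(\Gamma/\eta))$ operations for all three distances and every radius.

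\section{Conclusion and Future Direction}

For the Frobenius norm and the KL divergence, the robust factor model problem can be solved with the iteration count of an interior point method and the iteration cost of a first-order method. The same holds for the Gelbrich distance up to a factor of at most $\sqrt\chi$. We have not removed this factor, and we do not know whether it is necessary. Our analysis is in exact arithmetic and we report no experiments. A numerically stable long-step implementation is left for future work.

\appendix
\section{Technical Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
(i) We have $\Lambda_k\preceq Y_k\preceq I$, so $\Lambda_k\in\Sym_1\cap\Sym_2$. By construction $\ip{Y_k}{G_k}=\ip{\Lambda_k}{\Sigma_k}=g(\Lambda_k)$ and $\|G_k\|_\Fro\le\cL$. Since $\Lambda^\star_{ii}\le0\le(\Sigma_k)_{ii}$, we also have $\ip{\Lambda^\star}{G_k}\ge\ip{\Lambda^\star}{\Sigma_k}\ge J^\star$. As $\Pi_{\Sym_2}$ is nonexpansive,
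\[
\|Y_{k+1}-\Lambda^\star\|_\Fro^2\le\|Y_k-\Lambda^\star\|_\Fro^2-2\delta\big(J^\star-g(\Lambda_k)\big)+\delta^2\cL^2 .
\]
Summing over $k$ and using the concavity of $g$ proves the bound.

(ii) Fix $m=T+1$ distinct pairs in $\{3,\dots,n\}$ and let $a=1/\sqrt{2m}$. For a sign $s$ put $V_{ij}^s=\frac12(e_i+se_j)(e_i+se_j)^\top$, and let $\Sh=aV_{12}^+$. Given a sign $s_{ij}$ for each of the $m$ pairs, let $\Ball$ be the convex hull of $\Sh$ and the matrices $V_{ij}^{s_{ij}}$. It has $\cL=1$, and it is the ball of radius one for the convex, extended-valued distance $\inf\{\tau>0:\Sigma-\Sh\in\tau(\Ball-\Sh)\}$.

Let $\Lambda^\star$ be symmetric with $\Lambda^\star_{12}=1$, $\Lambda^\star_{ij}=as_{ij}$ on the $m$ pairs, and zeros elsewhere. Its block on $\{1,2\}$ has eigenvalues $\pm1$, and its block on $\{3,\dots,n\}$ has Frobenius norm one. Hence $\Lambda^\star\in\Sym_1\cap\Sym_2$ and $\|\Lambda^\star\|_\Fro=\sqrt3$. Since $g(\Lambda^\star)=a=\Tr\Sh$, \eqref{eq:weak} shows that $\Lambda^\star$ is a maximizer and $J^\star=a$.

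We choose the signs adaptively. At a query $\Lambda'$, minimize $\ip{\Lambda'}{V_{ij}^s}$ over both signs and all pairs that have no sign yet, and give the minimizing pair the minimizing sign. Answer with a minimizer of $\ip{\Lambda'}\cdot$ among $\Sh$ and the matrices fixed so far, taking the oldest in case of a tie. This answer is valid however the remaining signs are chosen. After $T$ queries one pair $\{i,j\}$ is left. For the output $\Lambda$, choose its sign so that $s_{ij}\Lambda_{ij}\le0$. Then $g(\Lambda)\le\frac12(\Lambda_{ii}+\Lambda_{jj})+s_{ij}\Lambda_{ij}\le0$, so the error is at least $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We first check that
\begin{equation}\label{eq:conj}
-h(Z)=\min_\Sigma\{\ip Z\Sigma+\rho(\Sigma)\},\quad\text{with minimizer }\Sigma(x).
\end{equation}
Here $\Sigma$ ranges over $\Sym^n$ in the Frobenius case, over $\Sigma\succ0$ in the KL case, and over $\Sigma\succeq0$ in the Gelbrich case. The first two cases follow by setting the gradient to zero. In the third, use
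\begin{equation}\label{eq:procrustes}
\Gel(\Sigma,\Sh)=\min\{\|B-\Sh^{1/2}\|_\Fro:\ B\in\mathbb R^{n\times n},\ BB^\top=\Sigma\}
\end{equation}
from \cite[Theorem~1]{BJL}. The minimum in \eqref{eq:conj} becomes that of $\Tr(B^\top(I+Z)B)-2\Tr(B^\top\Sh^{1/2})+\Tr\Sh$ over all $B$. It is attained at $B=(I+Z)^{-1}\Sh^{1/2}$, which gives \eqref{eq:conj}.

Differentiating the formulas in Table~\ref{tab:data} gives $\nabla h(Z)=-\Sigma(x)$. Hence $\nabla_\Lambda f=-\Sigma(x)$ and $\partial_\gamma f=h(Z)+\ip Z{\Sigma(x)}+r=r-\rho(\Sigma(x))$. By \eqref{eq:conj}, $-f(x)\le\ip\Lambda\Sigma+\gamma(\rho(\Sigma)-r)$ for all $\Sigma\in\Ball$. This gives $-f(x)\le g(\Lambda)$. Taking $\Sigma=\Sh$ and using $\Lambda\preceq I$ gives $-f(x)\le1-\gamma r$.

Next fix $d=(H,u)$, and let $K=H-uZ$ and $\varphi(\sigma)=h(Z+\sigma K)$. Then
\[
f(x+sd)=(\gamma+su)\Big(\varphi\Big(\frac s{\gamma+su}\Big)+r\Big),\qquad\frac{\mathrm d^2}{\mathrm ds^2}f(x+sd)=\frac{\gamma^2}{(\gamma+su)^3}\,\varphi''\Big(\frac s{\gamma+su}\Big).
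\]
Consequently
\begin{equation}\label{eq:der}
\nabla^2f(x)[d]=\frac{\varphi''(0)}\gamma,\qquad\nabla^3f(x)[d]=\frac{\varphi'''(0)-3u\varphi''(0)}{\gamma^2}.
\end{equation}
In the Frobenius case $\varphi''(0)=\|K\|_\Fro^2$ and $\varphi'''(0)=0$. In the other two cases let $N=A+Z=M/\gamma$, $\widetilde K=N^{-1/2}KN^{-1/2}$ and $\widetilde\Sigma=N^{-1/2}\Sh N^{-1/2}$. The pair $(\varphi''(0),\varphi'''(0))$ equals
\[
\big(\Tr\widetilde K^2,\ -2\Tr\widetilde K^3\big)\quad\text{(KL)},\qquad\big(2\Tr(\widetilde K^2\widetilde\Sigma),\ -6\Tr(\widetilde K^3\widetilde\Sigma)\big)\quad\text{(Gelbrich)}.
\]
This proves convexity and the formulas for $\nabla^2f$ in Section~\ref{sec:special}. In both cases $|\varphi'''(0)|\le3\|\widetilde K\|\varphi''(0)$. Moreover $K=\dot M-(u/\gamma)M$, so $\|\widetilde K\|/\gamma\le\|M^{-1/2}\dot MM^{-1/2}\|+|u|/\gamma$. For all three distances, \eqref{eq:der} and the Cauchy--Schwarz inequality now give
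\[
|\nabla^3f[d]|\le3\Big(\|M^{-1/2}\dot MM^{-1/2}\|+\frac{2|u|}\gamma\Big)\nabla^2f[d]\le3\sqrt5\,(\nabla^2b[d])^{1/2}\,\nabla^2f[d].
\]
Since $|\nabla^3b[d]|\le2(\nabla^2b[d])^{3/2}$ and $3\sqrt5<8$, we get $|\nabla^3(b+\psi)[d]|\le8(\nabla^2(b+\psi)[d])^{3/2}$. Multiplying the function by $16$ turns the constant $8$ into $2$. Finally, $\nabla^2b\succ0$ because $S$ is injective, and $F_\psi\to\infty$ at the boundary of $\Omega$ because $f\ge-1$ and $f_0\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Propositions~\ref{prop:stair} and \ref{prop:fro}--\ref{prop:gel}, whose proofs below do not rely on the theorem. In Steps 1--4 the constants $C$ do not depend on $C_0$. Note that $\Gamma\ge4$, so constant factors can be absorbed into powers of $\Gamma$.

\emph{Step 1: a priori bounds.} On $\Omega$ we have $0<\gamma<6/r$ and $0<-\Lambda_{ii}<\gamma A_{ii}$, so $\Tr S(x)\le\Gamma^C$. It follows that $\|x\|\le\Gamma^C$ and $\nabla^2b(x)[d]\ge\Gamma^{-C}\|d\|^2$. In particular $\Omega$ is bounded, and $F_\psi$ has a minimizer $x_\psi$.

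Since $\lambda_{\min}(A)\ge\min\{1,2\varepsilon\}$, we have $\|S(x_0)^{-1}\|\le\Gamma^C$, and hence $\|\nabla f_0\|\le\Gamma^C$. By \eqref{eq:f} and Table~\ref{tab:data}, $\|\nabla f(x)\|$ is bounded by a fixed polynomial in $\Gamma$ and $\|S(x)^{-1}\|$; recall that $A+Z=M/\gamma$ in the KL and Gelbrich cases. Homogeneity gives $f(x)=\ip{\nabla f(x)}x$, so $f(x_0)\le\Gamma^C$.

Suppose that $\dec_\psi(x)\le\lambda\le\frac18$. Lemma~\ref{lem:sc}(ii) and $\nabla^2F_\psi\succeq16\nabla^2b$ give
\begin{equation}\label{eq:close}
\big\|S(x)^{-1/2}S(x_\psi)S(x)^{-1/2}-I\big\|_\Fro=\big(\nabla^2b(x)[x-x_\psi]\big)^{1/2}\le\frac\lambda{4(1-\lambda)}\le\frac\lambda2,
\end{equation}
and therefore
\begin{equation}\label{eq:sandwich}
(1-\tfrac\lambda2)S(x_\psi)^{-1}\preceq S(x)^{-1}\preceq(1+\tfrac\lambda2)S(x_\psi)^{-1}.
\end{equation}
By stationarity of $x_\psi$ and convexity of $\psi$,
\[
\ip{S(x_\psi)^{-1}}{S(x_0)}-\nu=\ip{\nabla b(x_\psi)}{x_\psi-x_0}=\ip{\nabla\psi(x_\psi)}{x_0-x_\psi}\le\psi(x_0)-\psi(x_\psi).
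\]
The right side is at most $\nu$ if $\psi=sf_0$ with $s\le1$, and at most $t\Gamma^C$ if $\psi=tf$. Thus $\dec_\psi(x)\le\frac18$ implies
\begin{equation}\label{eq:poly}
\|S(x)^{-1}\|\le\Gamma^C\ \text{ if }\psi=sf_0,\ s\le1,\qquad\|S(x)^{-1}\|\le(1+t)\Gamma^C\ \text{ if }\psi=tf .
\end{equation}

\emph{Step 2: one iteration halves the decrement.} Let $\lambda=\dec_\psi(x)\le\frac18$, where $\psi=sf_0$, or $\psi=tf$ with $t\le4\nu/\eta$. Let $\Delta_N$ be the exact Newton direction, so that $\|\Delta_N\|_x=\lambda$ in the local norm of $F_\psi$. By Propositions~\ref{prop:stair} and \ref{prop:fro}--\ref{prop:gel}, either $\cond(\cH,\cP)\le C\theta^2$, or $\theta=n^2\ge\dim(\Sym^n\times\mathbb R)$. In both cases Lemma~\ref{lem:cg} gives $\|\Delta-\Delta_N\|_x\le\lambda/8$ if $C_0$ is large. Then $\sigma\coloneqq\|\Delta\|_x\le9\lambda/8\le9/64$. By Lemma~\ref{lem:sc}(i), $x+\Delta\in\Omega$ and
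\[
\dec_\psi(x+\Delta)\le\frac1{1-\sigma}\Big(\frac\lambda8+\frac{\sigma^2}{1-\sigma}\Big)\le\frac{64}{55}\Big(\frac18+\frac98\cdot\frac9{55}\Big)\lambda\le\frac\lambda2 .
\]

\emph{Step 3: the decrement is at most $\frac18$ before every iteration.} We argue by induction; by Step 2, the decrement is then at most $\frac1{16}$ after every iteration. Initially $\dec_{f_0}(x_0)=0$, because $\nabla f_0=-\nabla b(x_0)$. In both loops $\psi$ is replaced by $\psi'=(1+\beta')\psi$ with $|\beta'|\le\beta$, and
\[
\nabla F_{\psi'}=(1+\beta')\nabla F_\psi-16\beta'\nabla b,\qquad\nabla^2F_{\psi'}\succeq\nabla^2F_\psi\succeq16\nabla^2b .
\]
The Hessian inequality holds because $f_0$ is affine and $t$ increases. The Cauchy--Schwarz inequality gives $|\ip{\nabla b}d|\le(\nu\,\nabla^2b[d])^{1/2}$. Hence $\dec_{\psi'}(x)\le\frac{1+\beta}{16}+4\beta\sqrt\nu\le\frac18$.

At line~\ref{line:switch} we have $s\le t=\Gamma^{-C_0}$ and
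\[
\nabla F_{tf}=\nabla F_{sf_0}+16(t\nabla f-s\nabla f_0),\qquad\nabla^2F_{tf}\succeq\nabla^2F_{sf_0}=16\nabla^2b .
\]
Step 1, with the first bound in \eqref{eq:poly}, gives $\dec_{tf}(x)\le\frac1{16}+\Gamma^{C-C_0}\le\frac18$ for large $C_0$. This completes the induction. The number of iterations is $O(\beta^{-1}\log(\Gamma/\eta))=O(\sqrt n\log(\Gamma/\eta))$.

\emph{Step 4: the output.} Let $t=4\nu/\eta$ and $x_*=x_{tf}$, and mark quantities evaluated at $x_*$ by an asterisk. Put $L_*=X_*^{-1}/t$, $D_*=E_*/t$ and $R_*=M_*^{-1}/t$. We have
\[
\nabla b(x)=\Big(X^{-1}+E-M^{-1},\ -\ip A{M^{-1}}-\frac n\gamma+\frac1{6/r-\gamma}\Big).
\]
By \eqref{eq:f}, the equation $\nabla b+t\nabla f=0$ at $x_*$ therefore reads
\begin{equation}\label{eq:stat}
P_*\coloneqq L_*+D_*=\Sigma_*+R_*,\qquad\rho(\Sigma_*)+\ip A{R_*}=r-\frac1t\Big(\frac n{\gamma_*}-\frac1{6/r-\gamma_*}\Big).
\end{equation}
Pairing the same equation with $x_*$ and using homogeneity gives
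\[
tf(x_*)=-\ip{\nabla b(x_*)}{x_*}=4n-\Tr X_*^{-1}-\frac{\gamma_*}{6/r-\gamma_*},
\]
and so
\begin{equation}\label{eq:gapstar}
\Tr L_*+f(x_*)\le4n/t\le\eta/4 .
\end{equation}
Together with $-f(x_*)\le1-\gamma_*r$, this yields $\Tr L_*+\gamma_*r\le2$. As $\gamma_*\le2/r$, the right side of the second identity in \eqref{eq:stat} is at most $r-r/(4t)$.

We claim that $\rho(\Sigma_*+R_*)\le\rho(\Sigma_*)+\ip A{R_*}$. In the KL and Gelbrich cases this follows from the monotonicity of $\log\det$ and of the trace of the square root. In the Frobenius case, \eqref{eq:stat} gives $\|\Sigma_*-\Sh\|_\Fro\le\varepsilon$ and $\|R_*\|_\Fro\le\Tr R_*\le\varepsilon/4$. Adding $R_*$ thus increases $\rho$ by at most $(\varepsilon+\varepsilon/8)\Tr R_*\le\ip A{R_*}$. In all cases we conclude that
\begin{equation}\label{eq:slack}
\rho(P_*)\le r-r/(4t).
\end{equation}

Every $\widetilde P$ with $\frac12P_*\preceq\widetilde P\preceq\frac32P_*$ satisfies $\rho(\widetilde P)\le\Gamma^C$. In the Frobenius case, $\|\widetilde P\|_\Fro\le\frac32(1+\varepsilon)$. In the Gelbrich case, $\rho(\widetilde P)\le1+\frac32\Tr P_*\le1+\frac32(1+\varepsilon)^2$ by \eqref{eq:procrustes}. In the KL case,
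\[
\rho(\widetilde P)\le\rho(P_*)+\tfrac12\ip A{P_*}+n\log2=2\rho(P_*)-\rho(P_*/2)+2n\log2\le2r+2n .
\]

After line~\ref{line:polish} the decrement is at most $\lambda\coloneqq(\eta/\Gamma)^{C_0}$. By \eqref{eq:sandwich}, $L+D=(1-\lambda)P_*+\lambda\widetilde P$ for some $\widetilde P$ as above. Convexity of $\rho$ and \eqref{eq:slack} give
\[
\rho(L+D)\le r-\frac{r\eta}{16\nu}+\lambda\Gamma^C\le r
\]
for large $C_0$. Since $L,D\succ0$ and $D$ is diagonal, $(L,D)$ is feasible. Also $\Lambda\in\Sym_1\cap\Sym_2$, because $x\in\Omega$.

For the gap, \eqref{eq:sandwich} and $\Tr L_*\le2$ give $\Tr L\le\Tr L_*+\lambda$. Convexity of $f$, Lemma~\ref{lem:sc}(ii) and \eqref{eq:close} give
\[
t\big(f(x)-f(x_*)\big)\le\ip{\tfrac1{16}\nabla F_{tf}(x)-\nabla b(x)}{x-x_*}\le\frac{\lambda^2}{16(1-\lambda)}+\frac{\lambda\sqrt\nu}2\le\nu .
\]
With \eqref{eq:f} and \eqref{eq:gapstar} we obtain $\Tr L-g(\Lambda)\le\Tr L+f(x)\le\frac\eta4+\lambda+\frac\eta4\le\eta$. By \eqref{eq:weak}, this proves \eqref{eq:new}.

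\emph{Step 5: cost.} The gradient, the staircase form and each conjugate gradient step take $O(1)$ matrix operations and $O(n^2)$ memory. The set-up of Proposition~\ref{prop:stair} takes $O(n^3)$ arithmetic operations, which proves the first cost bound. For the second, we have $\Gamma^{-C_0}\le t\le4\nu/\eta$ whenever $\psi=tf$, and Step 1 gives $\|S(x)^{\pm1}\|\le(\Gamma/\eta)^C$ at all iterates. Hence every staircase form that is used has $\log\varsigma=O(\log(\Gamma/\eta))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stair}]
Split $1,\dots,n$ into consecutive groups $I_1,\dots,I_m$, opening a new group as soon as $p_i$ or $q_i$ exceeds twice its value at the first index of the current group. The product $p_iq_i$ at least doubles from one first index to the next, so $m\le\min\{n,1+\log_2\varsigma\}$. Let $\bar p_l,\bar q_l$ be the values at the first index of $I_l$. For $i\in I_l$ and $j\in I_{l'}$ put
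\[
k_{ij}=\bar k_{ll'}\coloneqq\max\{\bar p_l\bar p_{l'},\ \bar q_l,\ \bar q_{l'}\}.
\]
Then $k_{ij}\le p_ip_j+q_i+q_j\le(4+2+2)k_{ij}$. So the forms $\cQ_0[H]\coloneqq\cQ[H,0]$ and $\cK[H]\coloneqq\sum_{i,j}k_{ij}(U^\top HU)_{ij}^2$ satisfy $\cK\preceq\cQ_0\preceq8\cK$. With $V=U^{-\top}$,
\begin{equation}\label{eq:Kinv}
\cK^{-1}(R)=V\big((1/k_{ij})_{i,j}\circ(V^\top RV)\big)V^\top,
\end{equation}
and the analogous formula inverts $\cQ_0$. Both take $O(1)$ matrix operations.

\emph{The preconditioner.} One solve with $\cQ_0$ completes the square, $\cQ[H,u]=\cQ_0[H+uB]+cu^2$, and $c\ge0$ because $\cQ\succeq0$. Define
\[
\cP[H,u]\coloneqq\cK[H+uB]+cu^2+\cD[H,u].
\]
Then $\cP\preceq\cG\preceq8\cP$. By block elimination, a solve with $\cP$ reduces to two solves with its $H$-block $\cK+\cE^*\diag(w)\cE$, where $\cE:\Sym^n\to\mathbb R^n$ extracts the diagonal. The Woodbury identity gives
\[
(\cK+\cE^*\diag(w)\cE)^{-1}=\cK^{-1}-\cK^{-1}\cE^*\big(\diag(w)^{-1}+\Psi\big)^{-1}\cE\cK^{-1},\qquad\Psi\coloneqq\cE\cK^{-1}\cE^* .
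\]
Once the $n\times n$ matrix $\Psi$ is known, $\cP^{-1}$ can therefore be applied in $O(1)$ matrix operations.

\emph{The set-up.} Let $v_i$ be the columns of $V$, and let $G_l=\sum_{i\in I_l}v_iv_i^\top$. By \eqref{eq:Kinv}, $\Psi_{aa'}=\sum_{i,j}V_{ai}V_{a'i}V_{aj}V_{a'j}/k_{ij}$, that is,
\[
\Psi=\sum_{l,l'}\frac{G_l\circ G_{l'}}{\bar k_{ll'}}.
\]
For $l'<l$ we have $\bar k_{ll'}=\max\{\bar p_l\bar p_{l'},\bar q_l\}$. Since $\bar p$ is nondecreasing, there is $z(l)\in\{0,\dots,l-1\}$ such that $\bar k_{ll'}=\bar q_l$ for $l'\le z(l)$ and $\bar k_{ll'}=\bar p_l\bar p_{l'}$ for $z(l)<l'<l$. In terms of the running totals $T_z=\sum_{l\le z}G_l$ and $T'_z=\sum_{l\le z}G_l/\bar p_l$,
\[
\Psi=\sum_{l=1}^mG_l\circ\Big(\frac{G_l}{\bar k_{ll}}+\frac{2T'_{l-1}}{\bar p_l}\Big)+2\sum_{l=1}^mG_l\circ\Big(\frac{T_{z(l)}}{\bar q_l}-\frac{T'_{z(l)}}{\bar p_l}\Big).
\]
Sweep through $z=0,\dots,m-1$, keeping only the current $T_z$ and $T'_z$. At stage $z$, add the terms of the second sum with $z(l)=z$. Then form $G_{z+1}$, add the term $l=z+1$ of the first sum, and update the totals. Each $G_l$ is formed twice and discarded after use, so the memory is $O(n^2)$. Forming $G_l$ takes $O(n^2|I_l|)$ arithmetic operations, or one matrix product, and the remaining work is $O(mn^2)$. The total is $O(n^3)$ arithmetic operations, or $O(m)$ matrix operations.
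\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:fro} and~\ref{prop:kl}]
When $u=0$ we have $K=H$. In the Frobenius case let $\cQ$ consist of the first two terms of \eqref{eq:H}, and $\cD$ of the last two. Since $M$ and $\dot M$ are diagonal,
\[
\cQ[H,0]=[X^{-1},X^{-1}]_H+\frac t\gamma[I,I]_H,\qquad\cD[H,0]=\sum_i(E_{ii}^2+M_{ii}^{-2})H_{ii}^2 .
\]
In the KL case, and in the Gelbrich case with $t=0$, let $\cQ$ consist of the first three terms and let $\cD=\cD_0$. Now $\dot M=H$ when $u=0$, so $\cQ[H,0]=[X^{-1},X^{-1}]_H+(1+t\gamma)[M^{-1},M^{-1}]_H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gel}]
We have $\dot M=K+(u/\gamma)M$ and $[M^{-1},M^{-1}]_{(u/\gamma)M}=nu^2/\gamma^2\le\cD_0[d]$. By the triangle inequality, replacing $\dot M$ by $K$ in \eqref{eq:H} changes the form by at most a constant factor. Thus
\[
\cH[d]\asymp[M^{-1},\Theta]_K+[X^{-1},X^{-1}]_H+\cD_0[d].
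\]
Let $a\coloneqq\lambda_{\min}(M^{1/2}\Theta M^{1/2})\ge1$, so that $M^{-1}\preceq aM^{-1}\preceq\Theta$. For either of the choices $\Xi=E+aM^{-1}$ and $\Xi=E$, Lemma~\ref{lem:central} gives $\Theta\preceq2X^{-1}+M^{-1}+2\Xi\preceq7\Theta$. Therefore
\begin{equation}\label{eq:model}
\cH[d]\asymp\cR[d]+2[M^{-1},\Xi]_K+\cD_0[d],
\end{equation}
where $\cR[d]\coloneqq[M^{-1},2X^{-1}+M^{-1}]_K+[X^{-1},X^{-1}]_H$. Note that $\cR[H,0]=[Y,Y]_H$ with $Y=X^{-1}+M^{-1}$. Each choice of $\Xi$ leads to a staircase form with $\cD=\cD_0$.

\emph{First form.} Take $\Xi=E+aM^{-1}$. Let $\xi_1\le\dots\le\xi_n$ be the eigenvalues of $M^{1/2}\Xi M^{1/2}$, and put
\[
\kappa_1=\sqrt{\xi_n/\xi_1},\qquad\zeta=\sqrt{\xi_1\xi_n},\qquad W=(\Xi+\zeta M^{-1})/\sqrt\zeta .
\]
Express $M^{-1/2}KM^{-1/2}$ in a corresponding orthonormal eigenbasis. The forms $2[M^{-1},\Xi]_K$ and $[W,W]_K$ are then weighted sums of its squared entries, with weights $\xi_i+\xi_j$ and $(\xi_i+\zeta)(\xi_j+\zeta)/\zeta$. The ratio of the second weight to the first is
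\[
1+\frac{\xi_i\xi_j}{\zeta(\xi_i+\xi_j)}+\frac\zeta{\xi_i+\xi_j}\ \in\ \Big[1,\ 1+\frac{\xi_n}{2\zeta}+\frac\zeta{2\xi_1}\Big]=[1,1+\kappa_1].
\]
Hence $\cG_1\coloneqq\cR+[W,W]_K+\cD_0$ is a staircase form of the type \eqref{eq:two}, and by \eqref{eq:model},
\begin{equation}\label{eq:k1}
\cond(\cH,\cG_1)\le C\kappa_1,\qquad\kappa_1^2\le1+\|E\|\|M\|/a .
\end{equation}

\emph{Second form.} Take $\Xi=E$, and put $e=\min_iE_{ii}$ and $\kappa_2=\|E\|/e$. By \eqref{eq:model}, the form $\cG_2\coloneqq\cR+2e[M^{-1},I]_K+\cD_0$ satisfies $\cond(\cH,\cG_2)\le C\kappa_2$. Write $M=Q\diag(\mu)Q^\top$ with $Q$ orthogonal and $\mu_1\le\dots\le\mu_n$. Since $X=(1+\gamma)I-M$, the form $[Y,Y]_H+2e[M^{-1},I]_H$ has the representation \eqref{eq:stair} with
\[
U=M^{-1/2}Q,\qquad p_i=\frac{1+\gamma}{1+\gamma-\mu_i},\qquad q_i=e\mu_i .
\]
Both sequences are positive and nondecreasing, so $\cG_2$ is a staircase form.

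\emph{Choice of the form.} Take $\cG=\cG_1$ if $\kappa_1\le\kappa_2$, and $\cG=\cG_2$ otherwise. All of this takes $O(1)$ matrix operations. The bound on the spread follows from the formulas for $Y$, $W$, $p$ and $q$, because $1\le a\le1+t\gamma^2\|M^{-1}\|$ and $a\le\zeta\le a+\|E\|\|M\|$. It remains to bound $\min\{\kappa_1,\kappa_2\}$.

From $X\succ0$ and $M_{ii}<\gamma$ we get $\|M\|\le\min\{1+\gamma,n\gamma\}$. Also $\max_i\Sh_{ii}\le1$ and $\gamma<6/\varepsilon^2$. Hence \eqref{eq:central} and \eqref{eq:k1} give
\[
\kappa_1^2\le1+8t(1+6\varepsilon^{-2})+4n\le Cn(1+\varepsilon^{-2})/\eta .
\]
Now suppose that $\chi<\infty$, and let $\sigma=\lambda_{\min}(\Sh)$ and $\tau=t\sigma+1/\gamma$. By \eqref{eq:central}, $\|E\|\le8\chi\tau$. If $\gamma\le1/(8\sqrt\chi)$, Lemma~\ref{lem:central} gives $e\ge\tau/4$, so $\kappa_2\le32\chi$. Otherwise $\|M\|\le1+\gamma\le9\sqrt\chi\,\gamma$. Since $M^{1/2}\Theta M^{1/2}=t\gamma^2M^{-1/2}\Sh M^{-1/2}+I$, we then have
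\[
a\ge\frac{t\gamma^2\sigma}{\|M\|}+1\ge\frac{\gamma\tau}{9\sqrt\chi},
\]
and \eqref{eq:k1} gives $\kappa_1^2\le1+648\chi^2$. In both cases $\min\{\kappa_1,\kappa_2\}\le32\chi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:central}]
The $\Lambda$-component of $\nabla(b+tf)$ is $X^{-1}+E-\Theta$. The assumption $\dec_{tf}(x)\le\frac18$ means that $|\ip{\nabla(b+tf)}d|\le\frac1{32}\cH[d]^{1/2}$ for all $d$. For $d=(vv^\top,0)$, formula \eqref{eq:H} gives
\begin{align*}
\cH[d]&=2t(v^\top M^{-1}v)(v^\top\Sigma(x)v)+(v^\top M^{-1}v)^2+(v^\top X^{-1}v)^2+\sum_iE_{ii}^2v_i^4\\
&\le\big(v^\top(\Theta+X^{-1}+E)v\big)^2 .
\end{align*}
So $|v^\top(X^{-1}+E-\Theta)v|\le\frac1{32}v^\top(\Theta+X^{-1}+E)v$ for every $v$, which implies the first part of \eqref{eq:central}.

Let $\bar\sigma=\max_i\Sh_{ii}$. We have $M\Theta M=t\gamma^2\Sh+M$ and $(MEM)_{ii}\ge E_{ii}M_{ii}^2$. Multiplying $X^{-1}+E\preceq2\Theta$ by $M$ on both sides and taking diagonal entries gives
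\begin{equation}\label{eq:diag}
(MX^{-1}M)_{ii}+E_{ii}M_{ii}^2\le2(t\gamma^2\bar\sigma+M_{ii}),\qquad\text{where }M_{ii}=\gamma-1/E_{ii}<\gamma .
\end{equation}
Either $E_{ii}<2/\gamma$, or $M_{ii}\ge\gamma/2$ and \eqref{eq:diag} gives $E_{ii}\le8t\bar\sigma+4/\gamma$. This proves the second part of \eqref{eq:central}.

For the last claim let $\sigma=\lambda_{\min}(\Sh)$ and $\tau=t\sigma+1/\gamma$. We have $\Theta\succeq t\sigma\gamma^2M^{-2}+M^{-1}$. Jensen's inequality gives $(M^{-j})_{ii}\ge M_{ii}^{-j}\ge\gamma^{-j}$ for $j=1,2$, so $\Theta_{ii}\ge\tau$. Next, $X+M=(1+\gamma)I$ implies
\[
(1+\gamma)^2X^{-1}=(1+\gamma)I+M+MX^{-1}M .
\]
Using \eqref{eq:diag}, $1\le\gamma\tau$ and $\gamma\le1/(8\sqrt\chi)$, we obtain
\[
(X^{-1})_{ii}\le1+2(t\gamma^2\bar\sigma+\gamma)\le(\gamma+2\gamma^2\chi)\tau\le\big(\tfrac18+\tfrac1{32}\big)\tau\le\tfrac14\tau .
\]
Therefore $E_{ii}\ge\frac12\Theta_{ii}-(X^{-1})_{ii}\ge\frac14\tau$.
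\end{proof}

\section{Technical Lemmas from the Literature}\label{app:facts}

We call a smooth function $F$ on an open convex set $\Omega$ \emph{self-concordant} if it tends to infinity at the boundary, $\nabla^2F\succ0$, and $|\nabla^3F(x)[d]|\le2(\nabla^2F(x)[d])^{3/2}$ for all $x$ and $d$. Here $\nabla^kF(x)[d]$ is the $k$th derivative in the direction $d$. The local norm is $\|d\|_x=(\nabla^2F(x)[d])^{1/2}$, and $\|\cdot\|_x^*$ is its dual.

\begin{lemma}[Self-concordance; {\cite[Theorems~4.1.5, 4.1.6 and 4.1.13]{Nes}}]\label{lem:sc}
Let $F$ be self-concordant on $\Omega$, and let $x\in\Omega$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item If $\sigma=\|d\|_x<1$, then $x+d\in\Omega$ and $(1-\sigma)^2\nabla^2F(x)\preceq\nabla^2F(x+d)\preceq(1-\sigma)^{-2}\nabla^2F(x)$. Integration along the segment gives
\[
\|\nabla F(x+d)-\nabla F(x)-\nabla^2F(x)d\|_x^*\le\sigma^2/(1-\sigma).
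\]
\item If $\|\nabla F(x)\|_x^*\le\lambda<1$, then the minimizer $x_*$ of $F$ satisfies $\|x-x_*\|_x\le\lambda/(1-\lambda)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Conjugate gradients; {\cite[Chapters~6 and~9]{Saad}}]\label{lem:cg}
Let $\cH,\cP\succ0$ and $\kappa=\cond(\cH,\cP)$. Apply the conjugate gradient method with preconditioner $\cP$, started at zero, to a system with matrix $\cH$ and solution $\Delta_N$. Its $k$th iterate satisfies
\[
\cH[\Delta_k-\Delta_N]^{1/2}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\cH[\Delta_N]^{1/2},
\]
and the method stops at $\Delta_N$ after at most as many steps as there are unknowns.
\end{lemma}

\end{document}
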